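# Signature Table Systems and Linear Evaluation: An Inverse Square Law for Alphabet Size

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The accuracy with which a signature table system can approximate a linear evaluation function is determined up to constants in the exponent. The inputs are assumed to be independent and each read once, and the terms of the sum to have bounded kurtosis. The tree and the table entries are arbitrary. For $n$ equally weighted terms, the best system with $k$-input tables and $L$-symbol alphabets retains a fraction $n^{-\Theta(1/(L^2\log k))}$ of the variance, provided $L$ exceeds a constant and $n$ exceeds a fixed power of $kL$. Corresponding bounds are given for all weights, and a form of Samuel's summing method attains them. It follows that alphabets of size $\Theta(\sqrt{\log_k n})$ are necessary and sufficient to compute the majority of $n$ random bits with any fixed error probability between 0 and 1/2. Finally, for binary symmetric broadcasting on a regular tree of fixed degree, the reconstruction threshold with $L$-symbol messages is shown to lie at distance $\Theta(L^{-2})$ from the Kesten–Stigum threshold.**

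## I. Introduction

A program that judges a situation from many measurements needs some way to combine them. The earliest learning programs formed a weighted sum. Samuel [2] and Griffith [3] replaced the sum by a tree of small lookup tables, so that interactions among the measurements could be expressed. Biermann, Fairfield, and Beres [1] characterized the functions that such a tree represents exactly, traced its limitations to the sizes of its alphabets, and observed that applications call only for approximations. Their work leaves a basic question unanswered. How large must the alphabets be before the tables can do, even approximately, the job of the sum that they replaced?

This paper answers the question for independent inputs. Roughly speaking, each level of tables with $L$ output symbols destroys a fraction of order $1/L^2$ of the variance that reaches it. A single table can avoid this loss, but no choice of tree or entries avoids it over many levels. The resulting bounds are matched by the summing method discussed in [1], with one safeguard added. They also yield a structure theorem for all functions computed with small alphabets.

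The closest earlier work is that of Jain, Koehler, Liu, and Mossel [4]. They proved the conjecture of Evans, Kenyon, Peres, and Schulman [5] that bounded alphabets cannot reconstruct a bit broadcast on a tree all the way to the Kesten–Stigum threshold, and they placed the gap between two inverse powers of $L$. Section V shows that the exponent is 2. We use their idea that a nearly lossless computation produces nearly Gaussian quantities, which an $L$-valued variable cannot imitate. The new ingredient is a way to charge this obstruction at every scale of an arbitrary tree at once.

Several other special cases and related models have been studied. Valiant [6] and Boppana [7] determined how well read-once AND/OR formulas amplify a small bias. Braverman, Garg, and Woodruff [8] and Braverman, Garg, and Zamir [9] obtained polynomial lower bounds on the alphabet when the tree is a single chain; as will be seen, general trees need far smaller alphabets. Yang, Grover, and Kar [10] analyzed the accumulation of distortion in block coding of Gaussian sums on tree networks. Kanoria and Montanari [11] studied error decay for hypothesis testing with finite messages on regular trees.

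## II. Signature Table Systems and Their Approximations to a Sum

Let $k,L\ge2$. A *$(k,L)$-system* is a rooted tree whose leaves are distinct inputs $x_i$ and whose internal nodes are tables. Each table has at most $k$ children and outputs an arbitrary function of their outputs. Every input and every table has at most $L$ possible values. Inputs may be left unused. The output of node $v$ is written $t_v$, and the set of inputs below it is written $S_v$. Systems with $k=2$ are closely related to the tree decision diagrams of Capelli *et al.* [12].

Suppose that $x_1,\dots,x_n$ are independent. A *linear evaluation* is a sum $Z=Z_1+\dots+Z_n$ in which $Z_i$ is a function of $x_i$ with mean zero. We put $p_i=EZ_i^2$ and assume

$$\sum_i p_i=1,\qquad EZ_i^4\le\kappa p_i^2, \tag{1}$$

where $\kappa\ge12$ is fixed. For example, $\sum w_ix_i$ with uniform $x_i=\pm1$ and $\sum w_i^2=1$ satisfies (1) with $p_i=w_i^2$.

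The *score* of a node $v$ is

$$X_v=E\Big[\sum_{i\in S_v}Z_i\ \Big|\ t_v\Big].$$

The children $c$ of a table $v$ have independent outputs, so

$$X_v=E\Big[\sum_c X_c\ \Big|\ t_v\Big]. \tag{2}$$

The score of the top table is the best estimate of $Z$ from the system output. Its mean square error is $1-EX_{\rm top}^2$. Let $R$ be the largest value of $EX_{\rm top}^2$ over all $(k,L)$-systems.

As an illustration, take $Z=(x_1+x_2+x_3+x_4)/2$ with uniform $\pm1$ inputs and $L=3$. Two bottom tables can report $x_1+x_2$ and $x_3+x_4$ exactly. The top table then faces five possible totals. If it reports only whether the total is negative, zero, or positive, its scores are $-6/5$, $0$, and $6/5$, and it retains $9/10$ of the variance.

For $0<\eta<1$ define

$$\Phi_\eta(p)=\Big(\sum_i p_i^{1/(1-\eta)}\Big)^{1-\eta}.$$

This equals $n^{-\eta}$ when all the $p_i$ are equal.

*Theorem 1:* There are positive constants $c,C,L_0$ and $A\ge1$, depending only on $\kappa$, with the following property. Put

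$$\eta=\frac{c}{L^2\ln k},\qquad \bar\eta=\frac{C}{L^2\ln k}.$$

For every linear evaluation satisfying (1):

a) $\eta\le1/2$ and $R\le\min\{2,(kL)^{A\eta}\}\,\Phi_\eta(p)$.

b) If $L\ge L_0$, then $\bar\eta\le1/2$ and $R\ge k^{-\bar\eta}\,\Phi_{\bar\eta}(p)$.

All proofs appear in the Appendix. For equal weights, $L\ge L_0$, and $n\ge(kL)^{2A}$, the theorem gives

$$n^{-2\bar\eta}\le R\le n^{-\eta/2}.$$

For unequal weights, the error is governed by a truncated entropy of the numbers $p_i$.

*Corollary:* If every $p_i$ is at most $(kL)^{-2A}$, then the least mean square error $1-R$ is within a constant factor, depending only on $\kappa$, of

$$\sum_i p_i\min\Big\{1,\ \frac{\log_k(1/p_i)}{L^2}\Big\}.$$

Some condition on the $p_i$ is needed, since a few terms can be added exactly.

The example shows why part a) cannot be proved one table at a time: its bottom tables lose nothing. Our argument instead replaces the inputs by Gaussian variables one after another, in the manner of Lindeberg [13], while following the expectation of a test function. At the top, the test function is $x^2$. On passing a table, we subtract from it small bumps lying *between* the $L$ values of that table's score. The score never lands on these bumps, but its Gaussian replacement does, and the difference has relative order $1/L^2$.

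The bumps threaten the convexity needed to apply (2). However, the Gaussian variables already inserted smooth them away, which makes room for new bumps further down. Lemma 1 carries out this plan. Lemma 2 treats the remaining difficulty, a long chain of tables fed by very small contributions.

## III. Evaluating the Power of a Bounded Alphabet

The counting formulas of [1] show that a schema with small alphabets represents few functions. Theorem 1 says something about which functions are missing.

In this section the inputs are uniform $\pm1$ variables, $\kappa=12$, and $\eta,\bar\eta$ are as in Theorem 1. Write $\hat g(S)=E[g\prod_{i\in S}x_i]$ for the Fourier coefficients of $g$.

*Theorem 2:* Let $g$ be computed by a $(k,L)$-system with outputs in $[-1,1]$.

a) With $q=2/(1+\eta)$,
$$\Big(\sum_i|\hat g(\{i\})|^q\Big)^{1/q}\le2 .$$

b) For every integer $r\ge1$ and every $0<\epsilon<1$, there is a set $J$ of at most $re^{6r}(4er/\epsilon)^{2/\eta}$ inputs such that
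$$\sum_{|S|\le r,\ S\not\subseteq J}\hat g(S)^2\le\epsilon .$$

c) Let $n\ge k$ be odd, and let $\mathrm{Maj}$ be the sign of $x_1+\dots+x_n$. Then $E[g\cdot\mathrm{Maj}]\le C'n^{-\eta/40}$ for an absolute constant $C'$. If $L\ge L_0$, some $\pm1$-valued system has correlation at least $n^{-2\bar\eta}/12$ with Maj. For each fixed $0<\epsilon<1/2$, the least $L$ with which Maj can be computed with error probability at most $\epsilon$ is $\Theta(\sqrt{\log_k n})$, with constants depending only on $\epsilon$.

Every function with values in $[-1,1]$ satisfies a) with $q=2$, by Bessel's inequality. Restricting the alphabets lowers the exponent by an amount of order $1/(L^2\ln k)$.

The size of $J$ in b) does not depend on $n$. Thus a system with fixed $k$ and $L$ can use arbitrarily many inputs in high order interactions, as parity does, but its low order behavior is essentially confined to a bounded number of them. It cannot weigh a large number of individually weak pieces of evidence.

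Part c) shows how little growth in the alphabet removes this limitation for majority. With two-input tables, the characterization in [1] requires an alphabet of size proportional to $n$ for exact computation. Any fixed error brings the requirement down to order $\sqrt{\log n}$, and no further.

## IV. Toward the Construction of a Best System

The summing method of [1], modeled on Samuel's procedure, attaches to each table entry the average of the target over the inputs that reach that entry. It then gives the same output symbol to entries with similar averages. Examples in [1] show that this can fail badly, because rows with equal averages may be quite different.

When the target is the real-valued sum $Z$, the average attached to an entry is $\sum_cX_c$. Two rows with equal averages then have the same effect on the total. It remains to group the averages well, and the following form of a lemma of Pierce [14] suffices.

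*Quantization Lemma:* For any real random variable $Y$ with finite fourth moment, the line can be divided into $L$ intervals so that

$$E\big(Y-E[Y\mid\text{interval containing }Y]\big)^2\le\frac{4\pi^2}{L^2}\,(EY^4)^{1/2}.$$

Put $\varepsilon=4\pi^2\sqrt\kappa/L^2$ and $\bar\eta=6\varepsilon/\ln k$. The system promised by Theorem 1b) is built as follows.

1) Discard the inputs with $p_i=0$. Let $\omega_i$ be proportional to $p_i^{1/(1-\bar\eta)}$, with sum 1. By Kraft's inequality, choose a tree with at most $k$ children per node in which input $i$ has depth $\lceil\log_k(1/\omega_i)\rceil$.

2) Work upward. At each table, group the averages $\sum_cX_c$ into intervals by the Quantization Lemma.

3) Make one exception. If a single child supplies more than a fraction $1-3\varepsilon$ of $\sum_cEX_c^2$, copy that child's output.

Step 3) keeps the scores from developing heavy tails. Thus, for a linear target and with exact averages, the summing method needs only this safeguard to achieve the best possible order of the exponent.

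## V. Reconstruction from Noisy Copies

The same method applies to a standard problem in which the inputs are dependent. The root of a complete $d$-ary tree of depth $T$ receives a uniform sign $\sigma$. Independently along each edge, the child copies the sign of its parent with probability $(1+\theta)/2$ and otherwise reverses it, where $0<\theta<1$. The task is to estimate $\sigma$ from the leaves. With unrestricted computation, a correlation bounded away from zero is possible for all $T$ exactly when $d\theta^2>1$ (see [5]). This is the Kesten–Stigum threshold.

Now require the estimate to be made by a $(d,L)$-system whose schema is the same tree. The tables may depend on the node and on $T$. Let $\alpha_T(L)$ be the largest correlation with $\sigma$ of a $\pm1$-valued system output. Randomized tables do not increase it, since their random choices can be fixed in the best way.

*Theorem 3:* For each $d\ge2$ there are $c_d,C_d>0$ such that, for every $L\ge2$:

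a) If $d\theta^2\le1+c_d/L^2$, then $\alpha_T(L)\to0$ as $T\to\infty$.

b) If $d\theta^2\ge1+C_d/L^2$, then $\inf_T\alpha_T(L)>0$.

Each level multiplies the variance of a weak signal by about $d\theta^2$, while the alphabet removes a fraction of order $1/L^2$. The threshold lies where the two effects balance. Part b) quantizes the posterior mean, an approach also taken in [4]. Part a) follows from Lemma 1, with the dependence treated as an error term.

## VI. Conclusion

For independent terms of bounded kurtosis, the cost of a finite alphabet in approximating a sum obeys an inverse square law, whatever schema is chosen. The summing method attains this law. The same law fixes the alphabet size needed for approximate majority and the distance from the reconstruction threshold.

The constants obtained here are far from sharp and give no useful numerical estimates for systems as small as Samuel's. The dependence on $\epsilon$ in Theorem 2c) has not been determined. Systems that read an input more than once, and the estimation of table averages from finite samples, have not been treated.

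## Appendix

Below, $C$ denotes a constant that may change from line to line. It depends only on $\kappa$, and in the last proof also on $d$.

For a variable $X$ of mean zero, put

$$\phi(X)=\max\{EX^2,\ (EX^4/\kappa)^{1/2}\}.$$

Then $\sqrt\phi$ is a norm, is at most $\|X\|_4$, and is not increased by conditional expectation. If the $Y_j$ are independent with mean zero and $\phi(Y_j)\le a_j$, expansion gives

$$E\Big(\sum Y_j\Big)^4\le3\Big(\sum a_j\Big)^2+(\kappa-3)\sum a_j^2. \tag{3}$$

In particular, $\phi(\sum Y_j)\le\sum a_j$.

*Lemma 1:* There are $A_1\ge1$ and $c_1>0$, depending only on $\kappa$, such that the following holds with

$$\rho=(kL)^{-A_1},\qquad \delta=\frac{c_1\log_k(kL)}{L^2}\le\frac1{10}.$$

Let a finite rooted tree with at most $k$ children per node carry a bounded mean zero variable $X_v$ at each node. At each internal node, suppose that $X_v$ takes at most $L$ values and that

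$$E\psi(X_v)\le E\psi\Big(\sum_cX_c\Big)+e_v \tag{4}$$

for every smooth $\psi$ with $0\le\psi''\le4$, where the summands on the right are taken independent.

Let the leaves be divided into *active* and *passive* ones. Suppose each active leaf $j$ has a number $a_j\ge\phi(X_j)$, with $V=\sum a_j>0$ and every $a_j\le\rho V$. Then

$$EX_{\rm root}^2\le(1-\delta)V+\sum_{j\ \rm passive}EX_j^2+\sum_ve_v .$$

*Proof:* Rescale so that $V=1$. Let $P_v$ be the sum of the $a_j$ over the active leaves below $v$. Order the children of each node by nondecreasing $P$. Give the root the interval $(0,1]$, and divide the interval of each node among its children in this order, so that $v$ receives $I_v=(l_v,l_v+P_v]$.

Call $v$ *large* if $P_v\ge\sqrt\rho$. Large nodes are internal. We write $w\prec v$ when $w$ is a proper descendant of $v$.

*Step 1: Assigning a gain to each large node.* For large $v$, and $y\in I_c$ with $c$ a child of $v$, put

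$$\ell_v(y)=\log_k\frac{P_v}{\max\{P_c,\sqrt\rho\}}\ \ge0 .$$

Put $\ell_v=0$ outside $I_v$. For each $y\in(0,1]$, the sum $\sum_v\ell_v(y)$ telescopes to $\Lambda=\frac12\log_k(1/\rho)$. Define

$$h_v=\frac{\sqrt{P_v}}{L},\qquad g_v=\frac1{L^2}\int\ell_v,\qquad \Gamma=\sum_vg_v=\frac{\Lambda}{L^2}.$$

A distribution on $k$ points has base $k$ entropy at most 1, so $g_v\le h_v^2$.

*Step 2: Choosing nodes whose bumps will not interfere.* We claim that for every large $v$,

$$\sum_{w\prec v,\ w\ \rm large}\frac{g_w}{\max\{h_v^2,\ l_w-l_v\}}\le C_1:=4+2A_1. \tag{5}$$

Write each $g_w$ as an integral, and fix a point $l_v+y$ with $0<y\le P_v$. The large nodes $w\prec v$ containing this point form a path.

Those with $l_w-l_v\le y/2$ form an initial part of the path. If this part is nonempty, let $w$ be its last node and let $c$ be the child of $w$ containing the point. The children of $w$ up to and including $c$ cover a length at least $y/2$, and $c$ is the longest of them. Hence $P_c\ge y/(2k)$. The values of $\ell$ on this initial part therefore sum to at most $\log_k(2kP_v/y)$.

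On the rest of the path they sum to at most $\Lambda$. The left side of (5) is thus at most

$$\frac1{L^2}\int_0^{P_v}\left(\frac{\log_k(2kP_v/y)}{h_v^2}+\frac{\Lambda}{\max\{h_v^2,y/2\}}\right)dy\ \le\ \log_k(2ek)+\frac{\Lambda(2+4\ln L)}{L^2}.$$

Since $\Lambda\le\frac12A_1(1+\log_2L)$, this proves (5).

For large $w$, put

$$B_w=\sum_{v\succ w}\frac{g_v}{\max\{h_v^2,\ l_w-l_v\}} .$$

Multiplying (5) by $g_v$ and summing gives $\sum_wg_wB_w\le C_1\Gamma$. Call $w$ *chosen* if $B_w\le2C_1$. By Markov's inequality,

$$\sum_{w\ \rm chosen}g_w\ge\Gamma/2. \tag{6}$$

Moreover, every node $u$ satisfies

$$\sum_{v\succeq u,\ v\ \rm chosen}\frac{g_v}{\max\{h_v^2,\ l_u-l_v\}}\le2C_1+1. \tag{7}$$

Indeed, the lowest chosen node $w$ in this sum contributes at most 1. The others contribute at most $B_w$, because $l_u\ge l_w$.

*Step 3: The bumps.* For an active leaf, let $G_j$ be Gaussian with mean zero and variance $a_j$. For a passive leaf, let $G_j$ have the law of $X_j$. Let $G_v$ be the independent sum of these variables over the leaves below $v$.

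Fix a smooth function $\beta:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to 1 on $[0.1,0.9]$. For a chosen $v$, divide the line into cells of length $h_v$. By averaging over the offset of this grid, we can arrange that $G_v$ lies in the middle four fifths of its cell with probability at least $4/5$.

On each cell whose interior contains no value of $X_v$, place a rescaled copy of $\beta$ of height $\lambda g_v$. Here $\lambda>0$ will be fixed shortly. Call the resulting function $b_v$, and put $b_v=0$ at all other nodes.

At most $L$ cells are omitted, and $G_v$ has density at most $(2\pi P_v)^{-1/2}$. The omitted cells therefore have probability at most $(2\pi)^{-1/2}<2/5$. Hence, for chosen $v$,

$$b_v(X_v)=0,\qquad Eb_v(G_v)\ge\tfrac25\lambda g_v. \tag{8}$$

Also $\|b_v'''\|_\infty\le C\lambda g_v/h_v^3$. If $\gamma_s$ is the centered Gaussian law of variance $s\ge0$, then putting the two derivatives on either factor gives

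$$\|(b_v*\gamma_s)''\|_\infty\le\frac{C\lambda g_v}{\max\{h_v^2,s\}}. \tag{9}$$

*Step 4: Replacement.* Define test functions from the top down, starting with $\psi_{\rm root}(x)=x^2$. If $u$ has children $c_1,c_2,\dots$ in order, put

$$\psi_{c_j}(x)=E\,(\psi_u-b_u)\Big(\sum_{i<j}G_{c_i}+x+\sum_{i>j}X_{c_i}\Big),$$

with all summands independent. By induction,

$$\psi_u(x)=x^2+\text{constant}-\sum_{v\succ u}Eb_v(x+W_{v,u}),$$

where $W_{v,u}$ is a Gaussian variable of variance $l_u-l_v$ plus an independent variable. By (7) and (9), we can fix $\lambda$, depending only on $A_1$, so that $0\le(\psi_u-b_u)''\le4$ for every $u$.

Put $\Delta_u=E\psi_u(G_u)-E\psi_u(X_u)$. At an internal node, use $b_u(X_u)=0$ and apply (4) to $\psi_u-b_u$:

$$\begin{aligned}\Delta_u&\ge Eb_u(G_u)-e_u+E(\psi_u-b_u)\Big(\sum_cG_c\Big)-E(\psi_u-b_u)\Big(\sum_cX_c\Big)\\&=Eb_u(G_u)-e_u+\sum_c\Delta_c .\end{aligned} \tag{10}$$

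At a passive leaf, $\Delta_j=0$. At an active leaf we have $\psi_j''(0)\ge0$ and $EX_j^2\le a_j$, so Taylor's theorem gives $\Delta_j\ge-Ca_j^{3/2}\|\psi_j'''\|_\infty$. Consequently,

$$\sum_{j\ \rm active}\Delta_j\ \ge\ -C\lambda\sqrt\rho\sum_{v\ \rm large}\frac{g_vP_v}{h_v^3}\ \ge\ -C\lambda\rho^{1/4}L^3\,\Gamma .$$

This constant $C$ does not depend on $A_1$. Choose $A_1$ so that $C\rho^{1/4}L^3\le1/10$ for all $k,L\ge2$. Summing (10) and using (6) and (8), we obtain

$$\Delta_{\rm root}\ge\lambda\Gamma/10-\sum_v e_v.$$

Finally, $\Delta_{\rm root}=1+\sum_{\rm passive}EX_j^2-EX_{\rm root}^2$ and $\Gamma=A_1\log_k(kL)/(2L^2)$. The lemma follows for a sufficiently small $c_1$. ∎

The exponent $1/3$ in the next proof is the one found for the coin problem in [9]. We give a direct argument in the form needed here.

*Lemma 2:* Let $\xi_1,\dots,\xi_T$ be independent. Let $t_0$ be constant, and let each $t_j$ be a function of $(t_{j-1},\xi_j)$ with at most $L$ values. Let $Y_j$ be a function of $\xi_j$ with mean zero and $\|Y_j\|_4\le1$. If at most $M$ of the $Y_j$ are nonzero, where $M\ge1$, then

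$$\Big\|E\Big[\sum_jY_j\ \Big|\ t_T\Big]\Big\|_4\le CL\,M^{1/2-1/96}.$$

*Proof:* Let $g$ be any function of $t_T$ with values in $[0,1]$. The martingale $Q_j=E[g\mid\xi_1,\dots,\xi_j]$ is a function of $t_j$, so it takes at most $L$ values at each time.

The convex functions $U_j(y)=E|Q_j-y|$ are nondecreasing in $j$ and agree outside $[0,1]$. Put $u_j=\max(U_j-U_{j-1})$. For each value $y$ of $Q_{j-1}$, Jensen's inequality on the event $Q_{j-1}\ne y$ gives

$$E\big[|Q_j-y|\,;\ Q_{j-1}=y\big]\le U_j(y)-U_{j-1}(y).$$

Hence $E|Q_j-Q_{j-1}|\le Lu_j$.

Consider the Moreau envelopes $\tilde U_j(x)=\min_y\{U_j(y)+(x-y)^2/2\}$. They are convex and have 1-Lipschitz derivatives. Thus $D_j=\tilde U_j-\tilde U_{j-1}$ also has a 1-Lipschitz derivative. It is nonnegative and vanishes outside $[-1,2]$.

If $y$ attains $u_j$ and $s$ is a subgradient of $U_j$ at $y$, then

$$\tilde U_j(y+s)=U_j(y)+s^2/2,\qquad \tilde U_{j-1}(y+s)\le U_{j-1}(y)+s^2/2 .$$

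So $\max D_j\ge u_j$. At distance $z$ from its maximum point, $D_j$ is at least $u_j-z^2/2$, and therefore $\int D_j\ge u_j^{3/2}$. On the other hand, $\sum_jD_j\le\max(U_T-U_0)\le1/2$ pointwise. It follows that $\sum u_j^{3/2}\le3/2$. By Hölder's inequality,

$$\sum_{j:\,Y_j\ne0}E|Q_j-Q_{j-1}|\le2LM^{1/3}. \tag{11}$$

Put $B=M^{1/96}$. Let $Y_j'$ be $Y_j1_{|Y_j|\le B}$ minus its mean, and let $Y_j''=Y_j-Y_j'$. Then $E(Y_j'')^2\le B^{-2}$ and $\|Y_j''\|_4\le2$. Thus

$$E\Big(\sum Y_j''\Big)^4\le16M+3M^2B^{-4}\le19M^{2-4/96},$$

which is within the required bound.

Let $W=E[\sum Y_j'\mid t_T]$, and take $g=1_{W>0}$. We have $E[gY_j']=E[(Q_j-Q_{j-1})Y_j']$ and $|Y_j'|\le2B$. By (11),

$$E|W|=2E[gW]\le8BLM^{1/3}.$$

Hoeffding's inequality gives $\|W\|_7\le\|\sum Y_j'\|_7\le CB\sqrt M$. Since $EW^4\le(E|W|\cdot E|W|^7)^{1/2}$, we obtain $\|W\|_4\le CBL^{1/8}M^{1/2-1/48}$, as required. ∎

*Proof of Theorem 1a):* Take $\rho$ and $\delta$ from Lemma 1. For a constant $A_2$ to be chosen, put

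$$\rho_2=(kL)^{-A_2},\qquad \eta=\frac{\delta}{4\ln(1/\rho_2)}=\frac{c_1}{4A_2L^2\ln k},$$

$$K=\frac1{1-\delta},\qquad F=\rho_2^{-\eta}=e^{\delta/4}.$$

We take $A_2$ large enough that $\rho_2<\rho/2$ and $\eta\le1/96$.

Define the *mass* of a node by $m_v=\sum_{i\in S_v}p_i^{1/(1-\eta)}$. We prove by induction that

$$\phi(X_v)\le Km_v^{1-\eta}. \tag{12}$$

This suffices, since $K\le2$ and $K\le e^{2\delta}=(kL)^{8A_2\eta}$. At an input, (12) holds without the factor $K$. It is trivial if $m_v=0$.

Let $v$ be a table, and rescale so that $m_v=1$. Descend from $v$, stopping on each branch at the first node that is an input or has mass at most $\rho/2$. Call a stopping node

- *heavy* if its mass exceeds $\rho/2$, in which case it is an input;
- *medium* if its mass lies in $(\rho_2,\rho/2]$;
- *light* otherwise.

By (2), $X_v=X'+X''$. Here $X'$ is the conditional expectation, given $t_v$, of the sum of the heavy and medium scores, and $X''$ is that of the light scores.

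*The heavy and medium nodes.* A heavy node $u$ has $\phi(X_u)\le Fm_u$. By induction, a medium node has $\phi(X_u)\le KFm_u$. Let $a$ be the total medium mass. If $a\le1/2$, then (3) gives

$$\phi(X')\le F(1-a)+KFa\le KF(1-\delta/2).$$

If $a>1/2$, replace the light scores by zero and recompute the scores above the stopping nodes by (2). The new score at $v$ is $X'$, and (4) holds with zero error by Jensen's inequality. Apply Lemma 1 to this part of the tree, with the medium nodes active and $a_u=KFm_u$. It gives

$$E(X')^2\le(1-\delta)KFa+F(1-a)=KF(1-\delta).$$

In this case the bounds on the individual $\phi(X_u)$ are each at most $KF/2$, and their sum is at most $KF$. So (3) gives

$$E(X')^4\le\tfrac12(\kappa+3)(KF)^2\le\tfrac58\kappa(KF)^2.$$

In both cases, therefore, $\phi(X')\le KF(1-\delta/2)\le Ke^{-\delta/4}$. Hence

$$\sqrt{\phi(X')}\le\sqrt K\,(1-\delta/10). \tag{13}$$

*The light nodes.* Every table above the stopping nodes has mass greater than $\rho/2$. The lowest such tables have disjoint input sets. Hence all such tables are covered by at most $2/\rho$ paths ending at $v$. Assign each light node to one path containing its parent.

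Fix a path and a number $\mu=2^{-j}\rho_2$ with $j\ge0$. At most $2/\mu$ light nodes have mass in $(\mu/2,\mu]$. By induction, each has $\|X_u\|_4\le C\mu^{(1-\eta)/2}$, and at most $k$ of them feed any one table.

Apply Lemma 2 along the path, taking each $\xi$ to be the tuple of outputs that enter a table from off the path. The nodes of this class assigned to this path contribute to $\|X''\|_4$ at most

$$CkL\,\mu^{(1-\eta)/2}\mu^{-1/2+1/96}\le CkL\,\mu^{1/192}.$$

Nodes of mass zero contribute nothing. Summing over $j$ and over the paths gives

$$\|X''\|_4\le CkL\rho^{-1}\rho_2^{1/192}.$$

Since $\delta\ge c_1/L^2$, a sufficiently large constant $A_2$ makes this at most $\delta/10$ for all $k,L$. Together with (13) and the triangle inequality for $\sqrt\phi$, this proves (12). ∎

*Proof of the Quantization Lemma:* Scale so that $EY^4=1$. Choose $L$ intervals whose images under $\arctan$ each have length $\pi/L$. If $\hat y$ is the point nearest zero in the closure of the interval containing $y$, then $|y-\hat y|\le\pi(1+y^2)/L$. The conditional mean does at least as well as $\hat y$ in mean square, and $E(1+Y^2)^2\le4$. ∎

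*Proof of Theorem 1b):* Use the construction of Section IV, with $L_0$ so large that $6\varepsilon\le1/3$. We show by induction that every table satisfies

$$EX_v^4\le\kappa(EX_v^2)^2,\qquad EX_v^2\ge(1-3\varepsilon)V,\quad\text{where }V=\sum_cEX_c^2 .$$

This is clear when Step 3) applies. Otherwise $\sum_c(EX_c^2)^2\le(1-3\varepsilon)V^2$. Since $\kappa\ge12$, (3) gives

$$E\Big(\sum_cX_c\Big)^4\le\big(\kappa-3\varepsilon(\kappa-3)\big)V^2\le\kappa(1-\varepsilon)^2V^2 .$$

The Quantization Lemma then gives $EX_v^2\ge(1-\varepsilon)V$, and Jensen's inequality gives the fourth moment bound.

Now $1-3\varepsilon\ge e^{-6\varepsilon}=k^{-\bar\eta}$, and input $i$ has depth at most $1+\log_k(1/\omega_i)$. Therefore

$$EX_{\rm top}^2\ge k^{-\bar\eta}\sum_ip_i\,\omega_i^{\bar\eta}=k^{-\bar\eta}\,\Phi_{\bar\eta}(p).\qquad∎$$

*Proof of the Corollary:* We have $(kL)^Ap_i\le\sqrt{p_i}$. By Theorem 1a),

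$$R\le\Big(\sum_ip_i\big((kL)^Ap_i\big)^{\eta/(1-\eta)}\Big)^{1-\eta}\le\Big(\sum_ip_i^{1+\eta/2}\Big)^{1/2}.$$

Thus $1-R\ge\frac12\sum p_i(1-p_i^{\eta/2})$.

Hölder's inequality gives $\Phi_{\bar\eta}(p)\ge\sum p_i^{1+\bar\eta}$, and each $p_i\le1/k$. For $L\ge L_0$, Theorem 1b) therefore gives $1-R\le\sum p_i(1-p_i^{2\bar\eta})$. Both bounds have the stated order, because $1-e^{-x}$ is comparable to $\min\{1,x\}$.

For $L<L_0$, the expression in the Corollary is at least $L_0^{-2}$, so the bound $1-R\le1$ suffices. ∎

*Proof of Theorem 2:* For any real weights $w_i$, Theorem 1a) and the Cauchy–Schwarz inequality give

$$\sum_iw_i\,\hat g(\{i\})\le\sqrt2\,\|w\|_{2/(1-\eta)}.$$

The exponent dual to $2/(1-\eta)$ is $q$, which proves a). Fixing some inputs leaves a $(k,L)$-system, so a) also holds for every restriction of $g$.

Two standard facts will be used (O'Donnell [15]). The first is the hypercontractive inequality $\sum_S(q-1)^{|S|}\hat f(S)^2\le\|f\|_q^2$ for $1<q\le2$. The second is $\sum_{|S|>s}\widehat{\rm Maj}(S)^2\le Cs^{-1/2}$ for $s\ge1$. Our use of the first follows the pattern of Friedgut's junta theorem [16].

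For b), put $\tau=e^{-6r}(\epsilon/(4er))^{2/\eta}$. Let $J$ consist of the inputs $i$ with

$$\sum_{S\ni i,\ |S|\le r}\hat g(S)^2>\tau .$$

Then $|J|\le r/\tau$. Form a set $B$ by including each input outside $J$ independently with probability $1/r$. For $i\in B$, let $f_i(z)$ be the coefficient of $x_i$ after the inputs outside $B$ are fixed to $z$. By a), $\sum_{i\in B}\|f_i\|_q^q\le4$.

Let $s_i$ be the sum of $\hat g(S)^2$ over the sets with $|S|\le r$ and $S\cap B=\{i\}$. Then $s_i\le\tau$. Hypercontractivity gives

$$s_i\le(q-1)^{-r}\|f_i\|_q^2\le e^{3\eta r}\|f_i\|_q^2.$$

Hence

$$\sum_{i\in B}s_i\le\tau^{1-q/2}\sum_{i\in B}s_i^{q/2}\le4\tau^{\eta/2}e^{3\eta r}=\frac{\epsilon}{er}.$$

Each $S\not\subseteq J$ of size at most $r$ meets $B$ exactly once with probability at least $1/(er)$. Averaging over $B$ proves b).

For c), divide the inputs into $m=\lceil n^{\eta/4}\rceil$ blocks $B_1,\dots,B_m$ whose sizes differ by at most one. Let $H_j$ be the part of the Fourier expansion of Maj on the sets that meet $B_j$ exactly once and meet no later block. By symmetry, $H_j=f_j\sum_{i\in B_j}x_i$, where $f_j$ depends only on earlier blocks.

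Fix the inputs outside $B_j$, and apply a) and Hölder's inequality:

$$|E[gH_j]|\le2|B_j|^{(1-\eta)/2}E|f_j|\le2|B_j|^{-\eta/2}\|H_j\|_2 .$$

The $H_j$ are orthogonal, so these bounds sum to at most $2\sqrt m\,(2m/n)^{\eta/2}\le Cn^{-\eta/4}$.

Since Maj has mean zero, every remaining set in its expansion has two elements in one block. Among the sets of any given size at most $s$, the fraction with this property is at most $s^2/m$. Taking $s=m^{2/5}$ and using symmetry, the remainder has squared norm at most $s^2/m+Cs^{-1/2}\le Cm^{-1/5}$. Altogether,

$$E[g\cdot{\rm Maj}]\le Cn^{-\eta/40}.$$

An error probability of at most $\epsilon$ requires this to be at least $1-2\epsilon$. That forces $L^2\ge c_\epsilon\log_kn$.

Conversely, apply the construction of Section IV to $Z=n^{-1/2}\sum x_i$. Its top score $X$ is nondecreasing in each input, has $EX^2\ge n^{-2\bar\eta}$, and has $EX^4\le12(EX^2)^2$. Let $g=1$ when $X\ge0$ and $g=-1$ otherwise. By Hölder's inequality,

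$$E[gZ]=E|X|\ge(EX^2/12)^{1/2}.$$

Since $g$ is monotone, $G(z)=E[g\mid Z=z]$ is nondecreasing. Thus $H=\frac12(G(|Z|)-G(-|Z|))$ lies in $[0,1]$, and

$$E[g\cdot{\rm Maj}]=EH\ge\big(E[H|Z|]\big)^2=\big(E[gZ]\big)^2\ge n^{-2\bar\eta}/12 .$$

Finally, for odd $n$ we have $\Pr[|Z|\le s]\le Cs$ for all $s>0$. Therefore

$$\Pr[g\ne{\rm Maj}]\le Cs+\frac{E(Z-X)^2}{s^2}\le Cs+\frac{C\log_kn}{L^2s^2}.$$

Taking $s$ to be a small multiple of $\epsilon$ shows that $L=O_\epsilon(\sqrt{\log_kn})$ suffices. ∎

*Proof of Theorem 3:* Take $\kappa=12$. Let $\sigma_v$ be the sign at $v$, and now define $X_v=E[\sigma_v\mid t_v]$. For the children of $v$, put $Y_c=\theta X_c$ and

$$S=\sum_cY_c,\qquad D=\frac{\prod(1+Y_c)+\prod(1-Y_c)}2,\qquad N=\frac{\prod(1+Y_c)-\prod(1-Y_c)}2 .$$

By Bayes' rule, the joint law of the children's outputs has density $D$ with respect to the product of their marginal laws. The posterior mean of $\sigma_v$ given those outputs is $\tilde X=N/D\in[-1,1]$, and $X_v=E[\tilde X\mid t_v]$. Expectations involving $S$ below are taken under the product law.

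Let $y_1\ge y_2$ be the two largest values of $|Y_c|$. Then $D=1+O(y_1y_2)$ and $N=S+O(y_1y_2^2)$. If $\psi(0)=\psi'(0)=0$ and $|\psi''|\le4$, it follows that

$$|D\psi(N/D)-\psi(S)|\le Cy_1^4,\qquad |D(N/D)^4-S^4|\le Cy_1^4y_2 .$$

These estimates follow by expansion when $y_1y_2$ is below a small constant, and from boundedness otherwise. Both $\tilde X$ and $S$ have mean zero, so the conditions on $\psi$ at zero may be dropped after taking expectations. We obtain

$$|E\psi(\tilde X)-E\psi(S)|\le C\sum_cEY_c^4, \tag{14}$$

$$E\tilde X^4\le ES^4+C\sum_{c\ne c'}EY_c^4\,E|Y_{c'}|. \tag{15}$$

In particular, if every child has $\phi(X_c)\le s$, then (3) and $d\ge2$ give

$$E\tilde X^2\le d\theta^2s+Cs^2,\qquad E\tilde X^4\le7.5\,(d\theta^2s)^2+Cs^{5/2}. \tag{16}$$

*Part a).* Put $\gamma=c_d/L^2\le1/10$, with $c_d$ to be chosen small. Let $\phi_t$ be the largest value of $\phi(X_{\rm root})$ over systems of depth $t$. We first show that $\phi_t$ eventually falls to order $\gamma$, and then that it tends to zero.

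Every score is a conditional expectation of the unrestricted posterior mean given all the leaves. Let $q_t$ and $r_t$ be the second and fourth moments of that posterior mean at depth $t$. By the Markov property and Jensen's inequality, they decrease to limits $q$ and $r$.

Unrestricted posterior means have symmetric laws. When two conditionally independent observations with posterior means $a$ and $b$ are combined, averaging over the sign of $b$ gives

$$\frac12\left[\frac{(a+b)^2}{1+ab}+\frac{(a-b)^2}{1-ab}\right]=1-\frac{(1-a^2)(1-b^2)}{1-a^2b^2}\le1-(1-a^2)(1-b^2).$$

Combining the children one at a time and passing to the limit yields

$$q\le1-(1-\theta^2q)^d\le d\theta^2q-\theta^4q^2.$$

If $q>0$, this forces $d\theta^2>1$ and $q\le\gamma/\theta^4$. In all cases, then, $q\le d^2\gamma$. By (15),

$$r\le d\theta^4r+3(d\theta^2q)^2+Cr\sqrt q .$$

Here $d\theta^4\le0.61$, so $r\le Cq^2$ when $c_d$ is small. Thus $\phi_t\le C_2\gamma$ for some $t$, where $C_2$ depends only on $d$.

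Now suppose that $\phi_t\le s\le C_2\gamma$, with $s>0$. Take $A_1,\rho,\delta$ from Lemma 1 with $k=d$, and let $T_0=\lceil A_1\log_d(dL)\rceil$. Since $T_0/L^2$ is bounded, $T_0\gamma$ is small when $c_d$ is small. Repeated use of (16) gives

$$\phi_{t+j}\le(1+C\gamma)^js\le1.01s\qquad(0\le j\le T_0).$$

It also shows that the root score at depth $t+T_0$ has fourth moment at most $10s^2$.

Apply Lemma 1 to the top $T_0$ levels of a system of depth $t+T_0$, giving a node at distance $j$ from the root the variable $\theta^jX_v$. Make all $d^{T_0}$ leaves of this part active, with numbers $\theta^{2T_0}s$. Each carries a fraction $d^{-T_0}\le\rho$ of the total.

By Jensen's inequality and (14), condition (4) holds with $e_v=C\theta^{2j}s^2$. These errors sum to at most $CT_0\gamma s$. Therefore

$$EX_{\rm root}^2\le(1-\delta)(1+\gamma)^{T_0}s+CT_0\gamma s\le(1-\delta/2)s$$

for small $c_d$, because $\delta\ge c_1T_0/(2A_1L^2)$. Since also $\sqrt{10/12}<1-\delta/2$, we conclude that $\phi_{t+T_0}\le(1-\delta/2)s$. Iteration gives $\phi_T\to0$, and $\alpha_T(L)\le\sqrt{\phi_T}$.

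*Part b).* The hypothesis implies $L^2\ge C_d/(d-1)$, so by choosing $C_d$ large we may assume that $L$ is large. Put $s=L^{-2}$. We construct randomized tables, symmetric under reversal of all signs, such that every node has

$$EX_v^2=s,\qquad EX_v^4\le12s^2.$$

At a leaf, reverse the observed sign with probability $(1-\sqrt s)/2$.

At a table, put $s'=d\theta^2s$. By (14) and (16), $E\tilde X^2\ge s'-Cs^2$ and $E\tilde X^4\le8(s')^2$. Quantize $\tilde X$ by the intervals in the proof of the Quantization Lemma, using the largest odd number of intervals not exceeding $L$ and assigning endpoints symmetrically. The resulting score has variance at least $(1-C_3/L^2)s'$, where $C_3$ depends only on $d$. For large $C_d$, this variance is at least $s$, and the fourth moment is at most 12 times its square.

Finally, replace the output interval by its mirror image with a suitable probability. By symmetry, this multiplies the score, in law, by any desired factor in $[0,1]$. Choose the factor to restore the variance to $s$.

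At the root, the sign of the score has correlation $E|X|\ge\sqrt{s/12}$ with $\sigma$, for every $T$. Fixing the random choices completes the proof. ∎
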